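\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cc}{{\sf Crowd-ER}}

\title{A Short, Corrected Analysis of the First Heuristics\\ of Crowdsourced Entity Resolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The edge ordering heuristic for entity resolution shows record pairs to a crowd in decreasing order of similarity and skips the pairs that transitivity already decides. The main theorem of Mazumdar and Saha (2017) bounds its expected number of queries under random similarity scores. We show that this theorem is false as stated: it can promise $O(n\log n)$ queries where $\Omega(n^2)$ are made. We then give a short, elementary proof of a corrected theorem, valid for all score distributions. When matching scores stochastically dominate non-matching scores, as in every model to which the original theorem was applied, we recover the original bound up to a factor of $6$. The same proof removes a logarithmic factor from each of those applications.
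\end{abstract}

\section{Introduction}
A database often holds several records of one real-world object, and entity resolution (ER) asks us to group such records together. In clustering terms, $n$ elements are split into $k$ hidden clusters. A crowd can tell us whether two elements lie in the same cluster, but every question has a cost. A machine supplies a free but noisy similarity score for each pair, which can guide the choice of questions.

\medskip
\noindent{\bf Motivating example.} Suppose a bibliography holds many citations of two papers. Pick one citation of each and call it the root. Once the roots are known to differ, two citations that have been matched to their roots need never be compared. A citation not yet matched to its own root needs at most one comparison with the whole group of the other root. The cost of separating the two papers is thus governed by the number of citations not yet matched to a root. Our proof consists of estimating this number.

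\medskip
Wang et al.\ \cite{wang} introduced the edge ordering heuristic, and Vesdapunt et al.\ \cite{ves} the node ordering heuristic. Firmani et al.\ \cite{fss} studied both beyond the worst case. Mazumdar and Saha \cite{ms} considered scores drawn from one arbitrary distribution within clusters and another across clusters. They stated a query bound for each heuristic, the principal one being for edge ordering \cite[Theorem 2]{ms}. Their proof follows the components of a cluster as they merge. It treats the edges between surviving components as fresh samples, although those components survive because the scores between them are low.

More recently, Gui and Shen \cite{gs} showed that, in a uniformly random order, a given pair between two clusters of size $m$ is queried with probability $\Theta(1/m)$. This gives $O(nk)$ queries for equal cluster sizes and uninformative scores. We know of no other treatment of the bound of \cite{ms} for general distributions.

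\medskip
\noindent{\bf Contributions.} The edge ordering bound of \cite{ms} cannot be proved as printed, because it is false (Theorem~\ref{thm:lb}). We prove a corrected bound for all distributions, cluster sizes and tie-breaking rules (Theorem~\ref{thm:edge}). The proof never follows the merging process or conditions on its history. It uses linearity of expectation, independence, and the fact that a forest has fewer edges than vertices.

The corrected bound differs from the printed one in two ways. It has an extra term, which accounts for the counterexample and disappears into the constants under stochastic dominance. It also has larger constants: under dominance we lose a factor of at most $6$, and we do not settle whether that factor can be removed. All three edge ordering guarantees derived in \cite{ms} are recovered, each without its logarithmic factor (Proposition~\ref{prop:models}).

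The model and the function $L$ below come from \cite{ms}. Viewing the edges above a score threshold as a random graph is a standard device from the study of random minimum spanning trees \cite{frieze}.

\section{System model and techniques}

\subsection{Crowdsourced Entity Resolution \cc}
Let $V=V_1\sqcup\dots\sqcup V_k$, with $|V|=n$ and $|V_i|=n_i\ge1$. The task is to recover this partition, without knowing $k$, from an oracle that correctly answers same-cluster queries. A pair is a \emph{green} edge if it lies in one cluster and a \emph{red} edge otherwise. The scores $w_{u,v}\in[0,1]$ are independent, with density or mass function $f_g$ on green edges and $f_r$ on red edges.

Let $R\sim f_r$ and $G,G_1,G_2,\ldots\sim f_g$ be independent. With the convention $0^0=1$, put
\[
F(x)=\Pr(G\le x),\qquad L(t)=\E\,F(R)^t=\Pr(R\ge G_1,\dots,R\ge G_t).
\]
This is the function $L_{g,r}$ of \cite{ms}. We say that $f_g$ \emph{dominates} $f_r$ if $\Pr(G>x)\ge\Pr(R>x)$ for all $x$. In that case $\E\,\psi(R)\le\E\,\psi(G)$ for every bounded nondecreasing $\psi$.

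\subsection{The two heuristic algorithms}
\noindent{\bf The Edge ordering algorithm \cite{wang}.} Start with singleton groups and scan the edges from the highest score to the lowest, breaking ties arbitrarily. Skip an edge if its ends lie in one group, or in two groups already separated by a negative answer. Otherwise query it, and merge the two groups if the answer is positive. We write $Q$ for the number of queries.

\medskip
\noindent{\bf The Node ordering algorithm \cite{ves}.} Insert the elements one at a time. Compare each new element with the earlier ones from the highest score down, at most once per existing group, and stop at the first positive answer. If there is none, open a new group. As in the analysis of \cite{ms}, the insertion order is taken to be independent of the scores.

\section{A lower bound for edge ordering}
Define
\[
S_i(s)=\sum_{\ell=s}^{n_i}\ell\,L\Big(\binom{\ell}{2}\Big),\qquad
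B=\min_{1\le s\le n}\Big[\binom k2 s^2+n\sum_{i=1}^k S_i(s)\Big].
\]
The claim of \cite[Theorem 2]{ms} is that $\E\,Q\le n+B$ for all $f_g$ and $f_r$. It fails by an unbounded factor, even if a green score beats a red score $99\%$ of the time.

\begin{theorem}\label{thm:lb}
Fix $0<\beta\le1$. For every large $m$ there are densities $f_g,f_r$ with $\Pr(G>R)\ge1-\beta$ such that, for any $k\ge2$ clusters of size $m$,
\[
\E\,Q\ge\frac{\beta}{e^2}\binom k2m^2,\qquad\text{while}\qquad n+B=O(k^2m\log m).
\]
\end{theorem}

\begin{proof}
Let $G$ be uniform on $[\frac12,1]$. Let $R$ be uniform on $I=[1-\frac1{2m},1-\frac1{4m}]$ with probability $\beta$, and uniform on $[0,\frac12]$ otherwise.

Call an element \emph{isolated} if all its green edges score below $I$. This has probability $(1-1/m)^{m-1}\ge1/e$. A red edge with score in $I$ and two isolated ends is queried, since both ends are still singletons when the scan reaches it. These three events are independent, which gives the lower bound.

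On the other hand, $F(R)\le1-\frac1{2m}$, so $L(t)\le e^{-t/(2m)}$. Take $s=1+\lceil4\sqrt{m\ln m}\,\rceil$. For $\ell\ge s$ we have $\binom\ell2\ge8m\ln m$, and so $L(\binom\ell2)\le m^{-4}$. Hence $S_i(s)\le m^{-2}$ and $B\le\binom k2s^2+k^2/m$.
\end{proof}

\section{Main results: Analysis of the heuristics}

\begin{theorem}[The Edge ordering]\label{thm:edge}
For all $f_g,f_r$ and every integer $s\ge1$,
\[
\E\,Q\le n+\binom k2\Big(2s^2+4\sum_{t=1}^{s^2}tL(t)\Big)+4n\sum_{i=1}^k\sum_{\ell=s}^{n_i}\ell\,L\Big(\binom\ell2\Big).
\]
In particular, if $tL(t)\le1$ for all $t$, then $\E\,Q\le n+6B$.
\end{theorem}

Section~\ref{sec:edge} contains the proof. The condition $tL(t)\le1$ holds whenever $f_g$ is a density that dominates $f_r$. Indeed, $F(G)$ is then uniform on $[0,1]$, so $L(t)\le\E\,F(G)^t=1/(t+1)$.\footnote{For mass functions, dominance gives $\E\,Q\le n+6B$ if ties are broken uniformly at random. Attach an independent uniform label to each score and compare lexicographically; Section~\ref{sec:edge} uses only the order of the scores. The labels cannot increase $L(t)$, and its new value is at most $1/(t+1)$ by dominance and symmetry.} In the example of Theorem~\ref{thm:lb} we have $\sum_t tL(t)=O(m^2)$, so there Theorem~\ref{thm:edge} gives the correct order $k^2m^2$.

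The node ordering bound \cite[Theorem 3]{ms} needs only an additional term $\binom k2$. We include it for completeness and prove it in Section~\ref{sec:node}.

\begin{theorem}[The Node ordering]\label{thm:node}
For all $f_g,f_r$, the expected number of queries made by node ordering is at most
\[
n+\binom k2+\sum_{i=1}^k\sum_{t=1}^{n_i-1}\min\{k,(n-n_i)L(t)\}.
\]
\end{theorem}

\subsection{Illustration: uniform and $\epsilon$-biased noise}
Three models are treated in \cite{ms}, with $0<\epsilon<\frac12$. Under \emph{uniform noise}, both densities are uniform on $[0,1]$. In {\bf Dist-1}, $f_g$ equals $1-\epsilon$ on $[0,\frac12)$ and $1+\epsilon$ on $[\frac12,1]$, and $f_r$ takes these two values in the opposite order. In {\bf Dist-2}, $f_g$ is uniform on $[\epsilon,1]$ and $f_r$ is uniform on $[0,1-\epsilon]$. In all three, $f_g$ dominates $f_r$.

\begin{proposition}\label{prop:models}
Let $f_g$ be a density that dominates $f_r$, and suppose $F(R)\le1-\delta$ almost surely, where $0\le\delta\le1$. Then, reading $2/0$ as $\infty$,
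\[
\E\,Q\le n+4k\sum_{i=1}^k\min\{n_i,2/\delta\}.
\]
\end{proposition}

\begin{proof}
We use inequalities \eqref{eq:pair} and \eqref{eq:loose} of Section~\ref{sec:edge}. Let $c_i=\min\{n_i,2/\delta\}\ge1$ and $\psi_i=\min\{c_i,2/(1-F)\}$. By \eqref{eq:loose} and $\varphi_i\le n_i$, we have $\varphi_i\le\psi_i\le c_i$ at every red score, almost surely. By dominance,
\[
\E\,\psi_i(R)^2\le\E\,\psi_i(G)^2=\int_0^1\min\{c_i,2/p\}^2\,dp\le4c_i.
\]
Since $\psi_i\psi_j\le(\psi_i^2+\psi_j^2)/2$, inequality \eqref{eq:pair} gives $\E\,Q_{ij}\le1+3(c_i+c_j)\le4(c_i+c_j)$. Sum over $i<j$ and add the $n-k$ green queries.
\end{proof}

Taking $\delta=0$ in the first two models and $\delta=\epsilon$ in the third gives the following bounds on $\E\,Q$.
\begin{center}
\begin{tabular}{|l|l|l|}
\hline
Model & Stated in \cite[Propositions 2--4]{ms} & Proposition~\ref{prop:models}\\
\hline
Uniform noise & $O(nk\log(n/k))$ & $n+4nk$\\
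{\bf Dist-1} & $O(nk(1-2\epsilon)\log(n/k))$, derived for small $\epsilon$ & $n+4nk$\\
{\bf Dist-2} & $O(n+k^2\log n/\epsilon)$ & $n+\min\{4nk,\,8k^2/\epsilon\}$\\
\hline
\end{tabular}
\end{center}
For comparison, if the squared Hellinger divergence $\mathcal H^2$ between $f_g$ and $f_r$ is at most $1/18$, then exact recovery needs $\Omega(n+\min\{nk,k^2/\mathcal H^2\})$ queries in the worst case over clusterings \cite[Theorem 2]{ms2}. For {\bf Dist-2} we have $\mathcal H^2=\epsilon/(1-\epsilon)$, so for small $\epsilon$ the last row matches this lower bound up to a constant factor.

\section{Analysis of the Edge ordering algorithm: proof of Theorem~\ref{thm:edge}}\label{sec:edge}
Each queried green edge merges two groups, so exactly $n-k$ green edges are queried. It remains to bound the number $Q_{ij}$ of queries between $V_i$ and $V_j$, for $i<j$.

Fix a root in each cluster. Call an element \emph{attached at level $x$} if a path (possibly empty) of green edges with scores greater than $x$ joins it to its root, and \emph{loose at level $x$} otherwise. When the scan reaches an edge of score $x$, all higher edges have been queried or inferred. Every element attached at level $x$ is therefore already in the group of its root. Let $\varphi_i(x)\le n_i$ be the expected number of elements of $V_i$ that are loose at level $x$.

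\medskip
\noindent{\bf Counting queries.} Let $M_j$ be the maximum of $n_j$ independent copies of $R$. We claim that
\begin{equation}\label{eq:pair}
\E\,Q_{ij}\le1+\E\,\varphi_i(M_j)+\E\,\varphi_j(M_i)+\E\big[\varphi_i(R)\varphi_j(R)\big].
\end{equation}
Sort the queried edges $uv$, with $u\in V_i$ and $v\in V_j$, by the state of their ends at level $w_{u,v}$.
\begin{itemize}
\item \emph{Both ends attached.} There is at most one such query, since it separates the groups of the two roots.
\item \emph{Only $u$ loose.} There is at most one such query for each $u$, since it separates $u$ from the group of the root of $V_j$. If there is one, then $u$ is also loose at level $\max_{v'\in V_j}w_{u,v'}\ge w_{u,v}$. That level is distributed as $M_j$ and is independent of the green scores. The expected count is thus at most $\E\,\varphi_i(M_j)$. The case where only $v$ is loose is symmetric.
\item \emph{Both ends loose.} The score $w_{u,v}$, the scores inside $V_i$ and the scores inside $V_j$ are independent. The expected number of such edges, queried or not, is thus $\E[\varphi_i(R)\varphi_j(R)]$.
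\end{itemize}

\noindent{\bf Counting loose elements.} With $N=\binom{n_i}2$, we claim that
\begin{equation}\label{eq:loose}
\varphi_i(x)\le2\sum_{t=1}^{N}F(x)^t.
\end{equation}
Write $a=F(x)$. The claim is trivial if $a=1$ or $n_i=1$, so assume otherwise. The edges of $V_i$ with score greater than $x$ form a random graph with edge probability $1-a$. Let $\theta$ be the probability that two given vertices are disconnected when the edge between them is ignored. A non-root vertex is then loose with probability $a\theta$, and a given pair is a bridge with probability $(1-a)\theta$.

The bridges form a forest, so there are fewer than $n_i$ of them. There are none if the graph has no edges, which happens with probability $a^N$. Hence $N(1-a)\theta\le n_i(1-a^N)$, and
\[
\varphi_i(x)=(n_i-1)a\theta\le2a\,\frac{1-a^N}{1-a},
\]
which is \eqref{eq:loose}.

\medskip
\noindent{\bf Summing up.} Split the sum in \eqref{eq:loose} at $t=\binom s2$. Group the later terms into blocks $\binom\ell2\le t<\binom{\ell+1}2$, where block $\ell$ has at most $\ell$ terms. This gives $\varphi_i\le h+g_i$, with
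\[
h=2\sum_{1\le t<\binom s2}F^t\le s^2-s,\qquad
g_i=2\sum_{\ell=s}^{n_i}\ell\,F^{\binom\ell2},\qquad \E\,g_i(R)=2S_i(s).
\]
The value of $g_i$ at the largest of $n_j$ scores is at most the sum of its values at all of them, so
\[
\E\,\varphi_i(M_j)\le s^2-s+2n_jS_i(s).
\]
Also $\varphi_i\varphi_j\le\min\{\varphi_i,h\}\,\varphi_j+n_jg_i\le h^2+n_ig_j+n_jg_i$. Expanding the square gives $h^2\le4\sum_{t=1}^{s^2}tF^t$, so
\[
\E\big[\varphi_i(R)\varphi_j(R)\big]\le4\sum_{t=1}^{s^2}tL(t)+2n_iS_j(s)+2n_jS_i(s).
\]
Substituting in \eqref{eq:pair},
\[
\E\,Q_{ij}\le2s^2+4\sum_{t=1}^{s^2}tL(t)+4n_jS_i(s)+4n_iS_j(s).
\]
Summing over $i<j$ and adding the green queries proves the theorem. \qed

\section{Analysis of the Node ordering algorithm: proof of Theorem~\ref{thm:node}}\label{sec:node}
The first elements of the $k$ clusters cost $0+1+\dots+(k-1)=\binom k2$ queries in total. The rest of the argument is that of \cite{ms}. An element of $V_i$ that arrives after $t\ge1$ others of its cluster receives one positive answer and fewer than $k$ negative answers. Each negative answer comes from one of its $n-n_i$ red edges. That edge must score at least as high as all $t$ green edges to the earlier elements, which has probability $L(t)$. Summing over the elements proves the theorem. \qed

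\medskip
The term $\binom k2$ cannot be dropped. If all green scores exceed all red scores, then $L(t)=0$ for $t\ge1$, and the algorithm makes exactly $n-k+\binom k2$ queries. This exceeds $n$ when $k\ge4$.

\end{document}
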